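\documentclass[a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,enumitem,parskip,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Error analysis of the deep BSDE filter]{Error analysis of the deep BSDE filter based on a discrete Feynman--Kac formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A short proof is given of the hybrid \emph{a priori}--\emph{a posteriori} error bound of B{\aa}gmark, Andersson and Larsson for the deep BSDE filter. The training error is controlled by a discrete integrating factor, and the discretization error by one comparison of a diffusion with its Euler--Maruyama path. No BSDE theory, H\"ormander condition or regularity of the learned functions is needed. The original proof implicitly requires a square-integrable initial state and a small time step. Two examples show that these requirements cannot simply be dropped.
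\end{abstract}
\maketitle

\section{Introduction}
Let a hidden diffusion $S$ in $\R^d$, with initial density $\pi_0$, be measured at the times $t_k=kT/K$:
\begin{align*}
 S_t&=S_0+\int_0^t\mu(S_s)\dd s+\int_0^t\sigma(S_s)\dd B_s,\quad t\in[0,T],\\
 O_k&=h(S_{t_k})+V_k,\quad k=1,\dots,K.
\end{align*}
The process $B$ is a Brownian motion and the $V_k$ are independent measurement errors. The unnormalized density $p_k(t_k)$ of $S_{t_k}$ given the first $k$ measurements is found by alternating between the Fokker--Planck equation and multiplication by a likelihood. B{\aa}gmark, Andersson and Larsson \cite{BAL} write each Fokker--Planck step as a Backward Stochastic Differential Equation (BSDE) and approximate it by the deep BSDE method \cite{EHJ}. Their main result, \cite[Theorem~3.1]{BAL}, bounds the uniform error of the resulting filter $\widehat p_k$ by a constant times $\tau^{1/2}$ plus the training residuals, where $\tau$ is the time step.

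This paper gives an elementary proof of that result. For the auxiliary drift used in the theorem, the driver of the BSDE is $c(x)u$ with $c$ bounded, so the scheme can be solved explicitly. Up to the residuals, $\widehat p_k(x)$ is the mean of a bounded Lipschitz functional of an Euler--Maruyama path, and $p_k(t_k,x)$ is the mean of the corresponding functional of the exact path.

The contributions are the following.
\begin{enumerate}[label=\arabic*.]
\item We derive the bound of \cite{BAL}, in the same norm and with the same rate, from It\^o calculus, the Markov property and Gronwall's lemma. Coefficients of linear growth are included.
\item The same argument removes the H\"ormander condition, allows arbitrary measurable functions in place of minimizers, and needs the residuals only in $L^1$.
\item We make explicit two requirements that are not printed in \cite[Theorem~3.1]{BAL}: a finite second moment of $\pi_0$ and a small time step. Both are hypotheses of the theorem of Han and Long \cite{HL} that supplies the constant there. We show that the printed statement is false if either is simply omitted. For bounded coefficients we need no moment.
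\end{enumerate}

\subsection{Error bounds for approximate filters}

\paragraph*{BSDE approaches}
The only earlier proof known to us is the one in \cite{BAL}. It uses a regularity result obtained in \cite{BALR} under a H\"ormander condition, a nonlinear Feynman--Kac formula, an auxiliary family of BSDEs, the stability estimate \cite[Proposition~2.1]{EPQ}, the \emph{a posteriori} estimate \cite[Theorem~1]{HL}, and the strong convergence of the Euler--Maruyama scheme. The estimate of \cite{HL} rests in turn on the path regularity and discretization theory in \cite{BZ}. We retain only the linear Feynman--Kac formula and the Euler--Maruyama estimate, and we prove both.

The constant in \cite[Theorem~$1'$]{HL} depends on the second moment of the starting point and on the Lipschitz constant of the terminal function. In \cite{BAL} it is used uniformly over all starting points and for learned terminal functions. We deal with the first dependence in Lemma~\ref{lem:decay}, and the second does not arise.

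Comparing a numerical solution first with the exact solution of the time-discrete problem is an idea from \cite{BS,HL}. Integrating factors for linear BSDEs are classical \cite[Proposition~2.2]{EPQ}. The closest relative of the first step of our proof is due to Yin \cite{Yin}, who removes a constant linear driver by discounting and sums the residuals along a chain of BSDEs for optimal stopping. That the stochastic integral serves as a mean-zero control variate for linear equations is also used in \cite{RB,SSS}.

\paragraph*{Feynman--Kac approaches}
Writing an unnormalized filter as the mean of a product along one path is standard \cite{DM}. Perturbations of such models, including Euler approximations, are estimated in total variation in \cite{DG}. We use the product formula for the values of the density, with the observations in reverse order. The drift that makes this possible is taken from \cite{BAL,BALR}.

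\subsection{Outline of the paper}
Section~\ref{sec:setting} describes the exact and approximate filters. The theorem is stated and proved in Section~\ref{sec:error}. Section~\ref{sec:examples}, which the proof does not use, gives the two counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{The linear formulation of the filtering problem}\label{sec:setting}

\subsection{Notation}
Euclidean and Frobenius norms are written $\|\cdot\|$, and the supremum norm $\|\cdot\|_\infty$. As in \cite{BAL}, a smooth function is in $C_{\mathrm b}^\infty$ if each of its derivatives of order at least one is bounded; the function itself may be unbounded. Observation sequences are denoted $o_{1:k}\in\mathbb O_k=\R^{d'\times k}$, and $L(o,x)$ is the likelihood of $o$ in the state $x$. We fix $o_{1:K}$, suppress it from the notation, and put $L_k=L(o_k,\cdot)$. Constants $C$ may vary between occurrences and depend only on $d,T,K,\mu,\sigma,\pi_0$ and $L$.

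\subsection{Relating the Fokker--Planck equation to a forward diffusion}
With $a=\sigma\sigma^\top$, set
\[
 b_i=-\mu_i+\sum_{j}\partial_ja_{ij},\qquad
 c=\frac12\sum_{i,j}\partial_i\partial_ja_{ij}-\operatorname{div}\mu
  =\frac12\operatorname{div}(b-\mu).
\]
This is the drift $b$ of \cite[Theorem~3.1]{BAL}, and the driver there is $f(x,u)=c(x)u$. By the product rule, the Fokker--Planck operator is
\[
 A^*\varphi=\frac12\sum_{i,j}\partial_i\partial_j(a_{ij}\varphi)-\operatorname{div}(\mu\varphi)=A_b\varphi+c\varphi,
 \qquad A_b=\frac12\sum_{i,j}a_{ij}\partial_i\partial_j+\sum_ib_i\partial_i .
\]
Each observation interval is divided into $N$ steps of length $\tau=T/(KN)$. We work under three conditions.
\begin{enumerate}[label=(\roman*)]
\item\label{c:smooth} \textbf{Smoothness.} The functions $\mu,\sigma,b$ and the probability density $\pi_0$ are in $C_{\mathrm b}^\infty$. The likelihood $L$ and each of its $x$-derivatives are bounded on $\R^{d'}\times\R^d$.
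\item\label{c:moment} \textbf{Integrability.} Either $\pi_0$ has a finite second moment, or $b$ and $\sigma$ are bounded.
\item\label{c:step} \textbf{Step size.} We have $\tau\|c\|_\infty\le\frac12$.
\end{enumerate}
Condition~\ref{c:smooth}, including $b\in C_{\mathrm b}^\infty$, consists of standing assumptions of \cite[Section~2.2]{BAL}, and it is in force throughout. It makes $c=\frac12\operatorname{div}(b-\mu)$ bounded and Lipschitz. The other two conditions are discussed in Remark~\ref{rem:compare}.

The exact filter is given by $p_0(0)=\pi_0$ and, for $k=0,\dots,K-1$,
\begin{equation}\label{eq:filter}
 \partial_tp_k=A^*p_k\quad\text{on }[t_k,t_{k+1}]\times\R^d,\qquad
 p_{k+1}(t_{k+1})=L_{k+1}\,p_k(t_{k+1}).
\end{equation}
By a solution we mean a $C^{1,2}$ solution that grows at most polynomially in $x$, uniformly in $t$. This class contains the one used in \cite{BAL}.

Let $W$ be a $d$-dimensional Brownian motion and let $X=X^x$ solve
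\[
 X_t=x+\int_0^tb(X_s)\dd s+\int_0^t\sigma(X_s)\dd W_s,\quad t\in[0,T].
\]
It\^o's formula shows that $\exp(\int_0^sc(X_r)\dd r)\,p_k(t_{k+1}-s,X_s)$, $s\in[0,t_1]$, is a local martingale. It is a martingale, because $\sup_{s\le T}\|X_s\|$ has moments of all orders when the coefficients are Lipschitz. Equating its means at the two endpoints gives the Feynman--Kac formula
\begin{equation}\label{eq:FK}
 p_{k+1}(t_{k+1})=L_{k+1}\,P\big(p_k(t_k)\big),\qquad
 P\varphi(x)=\E\Big[e^{\int_0^{t_1}c(X_s)\dd s}\varphi(X_{t_1})\Big].
\end{equation}

\subsection{The approximate filter}
With $\Delta W_n=W_{(n+1)\tau}-W_{n\tau}$, the Euler--Maruyama chain $\cX=\cX^x$ is
\[
 \cX_0=x,\qquad \cX_{n+1}=\cX_n+\tau b(\cX_n)+\sigma(\cX_n)\Delta W_n,\quad 0\le n<KN.
\]
For $0\le k<K$ and $0\le n<N$, let $w_k\colon\R^d\to\R$ and $v_{k,n}\colon\R^d\to\R^d$ be Borel functions, which may depend on $o_{1:k}$. Define $\cY=\cY^{k,x}$ by
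\begin{equation}\label{eq:Y}
 \cY_0=w_k(x),\qquad
 \cY_{n+1}=\big(1-\tau c(\cX_n)\big)\cY_n+v_{k,n}(\cX_n)^\top\sigma(\cX_n)\Delta W_n .
\end{equation}
The approximate filter and its residuals are
\begin{equation}\label{eq:phat}
 \widehat p_0=\pi_0,\qquad \widehat p_{k+1}=L_{k+1}w_k,\qquad
 R_k=\sup_{x\in\R^d}\E\big|\widehat p_k(\cX_N^x)-\cY_N^{k,x}\big| .
\end{equation}
This is the scheme of \cite{BAL}, where the target $\widehat p_k$ is also called $\overline g_k$. We have shifted the interval $[t_k,t_{k+1}]$ to $[0,t_1]$, which leaves the law of $(\cX^x,\cY^{k,x})$ unchanged. In \cite{BAL}, the functions $w_k,v_{k,n}$ minimize the mean square of $\widehat p_k(\cX_N)-\cY_N$, with random starting point and observations. We do not use this property.

\section{Error analysis}\label{sec:error}
Section~\ref{sec:ineq} proves two standard inequalities in a weighted form, and Section~\ref{sec:conv} proves the theorem. The weight $\lambda$ is one of the two functions
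\[
 \lambda(x)=1\qquad\text{or}\qquad\lambda(x)=(1+\|x\|^2)^{1/2}.
\]
Both are $1$-Lipschitz and at least $1$. Under \ref{c:moment}, one of them satisfies the hypotheses of both lemmas below.

\subsection{Auxiliary inequalities}\label{sec:ineq}
The first lemma is the usual strong error estimate, as in \cite[Theorem~10.2.2]{KP}, with the dependence on $x$ displayed. Put $\delta_t=\|X_t-\cX_{\lfloor t/\tau\rfloor}\|$.

\begin{lemma}\label{lem:euler}
If $\|b\|+\|\sigma\|\le C\lambda$, then for all $x\in\R^d$ and $t\in[0,T]$,
\[
 \E\big[\lambda(X_t)^{\pm2}\big]\le C\lambda(x)^{\pm2},\qquad
 \E\big[\delta_t^2\big]\le C\lambda(x)^2\tau .
\]
\end{lemma}
\begin{proof}
For $\psi=\lambda^{\pm2}$ we have $\lambda\|\nabla\psi\|+\lambda^2\|\nabla^2\psi\|\le C\psi$, and hence $A_b\psi\le C\psi$. Thus $e^{-Ct}\psi(X_t)$ is a nonnegative local supermartingale, which gives the first bound. With $\underline t=\tau\lfloor t/\tau\rfloor$, it follows that $\E\|X_t-X_{\underline t}\|^2\le C\lambda(x)^2\tau$. Moreover,
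\[
 X_{\underline t}-\cX_{\lfloor t/\tau\rfloor}
 =\int_0^{\underline t}\big(b(X_s)-b(\cX_{\lfloor s/\tau\rfloor})\big)\dd s
 +\int_0^{\underline t}\big(\sigma(X_s)-\sigma(\cX_{\lfloor s/\tau\rfloor})\big)\dd W_s .
\]
Since $b$ and $\sigma$ are Lipschitz, we get $\E[\delta_t^2]\le C\lambda(x)^2\tau+C\int_0^t\E[\delta_s^2]\dd s$, and Gronwall's lemma applies.
\end{proof}

The second lemma is an interpolation inequality of Gagliardo--Nirenberg type. It provides the decay that cancels the factor $\lambda(x)$ in the strong error.

\begin{lemma}\label{lem:decay}
If $\int\lambda^2\pi_0<\infty$, then for all $y,z\in\R^d$,
\[
 \lambda(y)\pi_0(y)\le C,\qquad \lambda(y)|\pi_0(y)-\pi_0(z)|\le C\|y-z\| .
\]
\end{lemma}
\begin{proof}
Let $r=\lambda(y)^{-1/(d+1)}\le1$. On the unit ball, $\xi\mapsto\pi_0(y+r\xi)$ is within $Cr^{d+2}$ of its Taylor polynomial of degree $d+1$ at $0$. All norms on polynomials of this degree are equivalent, so
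\[
 \pi_0(y)+r\|\nabla\pi_0(y)\|
 \le C\int_{\|\xi\|\le1}\pi_0(y+r\xi)\dd\xi+Cr^{d+2}
 \le \frac{C}{r^{d}\lambda(y)^{2}}+Cr^{d+2}\le\frac{Cr}{\lambda(y)} .
\]
The second inequality uses $\lambda(y)\le2\lambda(y+r\xi)$ and the hypothesis. Hence $\lambda\pi_0$ is bounded and Lipschitz. The second claim follows from
\[
 \lambda(y)\big(\pi_0(y)-\pi_0(z)\big)
 =(\lambda\pi_0)(y)-(\lambda\pi_0)(z)+\big(\lambda(z)-\lambda(y)\big)\pi_0(z).\qedhere
\]
\end{proof}

\subsection{Convergence}\label{sec:conv}

\begin{theorem}\label{thm:main}
Assume \ref{c:smooth}--\ref{c:step}. Let $p_k$ solve \eqref{eq:filter}, and let $\widehat p_k$ and $R_k$ be given by \eqref{eq:phat}. There is a constant $C$, independent of $N$, the observations and the functions $w_k,v_{k,n}$, such that
\begin{equation}\label{eq:main}
 \max_{1\le k\le K}\|p_k(t_k)-\widehat p_k\|_\infty\le C\bigg(\tau^{\frac12}+\sum_{k=0}^{K-1}R_k\bigg).
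\end{equation}
In particular,
\begin{equation}\label{eq:BAL}
\begin{split}
 &\max_{1\le k\le K}\|p_k(t_k)-\widehat p_k\|_{L^\infty(\mathbb O_k;L^\infty(\R^d;\R))}\\
 &\qquad\le C\bigg(\tau^{\frac12}+\sum_{k=0}^{K-1}\sup_{o_{1:k}\in\mathbb O_k}\sup_{x\in\R^d}
 \E\Big[\big|\overline g_k(\cX_N^x,o_{1:k})-\cY_N^{k,x}\big|^2\Big]^{\frac12}\bigg).
\end{split}
\end{equation}
\end{theorem}

\begin{remark}\label{rem:compare}
Inequality \eqref{eq:BAL} is the conclusion of \cite[Theorem~3.1]{BAL}. The constant there depends on that of \cite[Theorem~1]{HL}, applied to a forward process with initial law $\pi_0$. The latter theorem assumes a square-integrable initial value and a sufficiently small step. Condition~\ref{c:moment} is weaker than the first assumption, and \ref{c:step} is an explicit form of the second.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the discrete integrating factor and the discrete counterpart of \eqref{eq:FK} by
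\[
 D_n=\prod_{i=0}^{n-1}\frac1{1-\tau c(\cX_i)},\qquad
 Q\varphi(x)=\E\big[D_N\varphi(\cX_N)\big],\qquad
 \widetilde p_0=\pi_0,\quad\widetilde p_{k+1}=L_{k+1}Q\widetilde p_k .
\]
Since $|\log(1-u)+u|\le u^2$ for $|u|\le\frac12$, condition~\ref{c:step} gives
\begin{equation}\label{eq:D}
 \bigg|\log D_n-\tau\sum_{i=0}^{n-1}c(\cX_i)\bigg|\le C\tau,
 \qquad 0<D_n\le C,\qquad 0\le n\le KN .
\end{equation}
We compare $\widetilde p_k$ first with $\widehat p_k$ and then with $p_k(t_k)$.

\emph{Step 1: the training error.}
We may assume that every $R_k$ is finite. Suppose that $\widehat p_k$ is bounded, as it is for $k=0$ by Lemma~\ref{lem:decay}. Then $\cY_N=\cY_N^{k,x}$ is integrable. Multiplying \eqref{eq:Y} by $D_{n+1}$ gives
\[
 D_{n+1}\cY_{n+1}=D_n\cY_n+U_n^\top\Delta W_n,\qquad U_n=D_{n+1}\sigma(\cX_n)^\top v_{k,n}(\cX_n).
\]
The pair $(D_n\cY_n,U_n)$ is independent of $\Delta W_n$, so the two variables $D_n\cY_n\pm U_n^\top\Delta W_n$ have the same law. If they are integrable, then their average $D_n\cY_n$ is integrable and has the same mean. Descending from $n=N-1$ to $n=0$, we obtain
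\[
 w_k(x)=\E\big[D_N\cY_N\big]=Q\widehat p_k(x)+\E\big[D_N\big(\cY_N-\widehat p_k(\cX_N)\big)\big].
\]
Multiply by $L_{k+1}$ and subtract $\widetilde p_{k+1}$. As $D_N$ and $L$ are bounded, $\widehat p_{k+1}$ is bounded and
$\|\widehat p_{k+1}-\widetilde p_{k+1}\|_\infty\le C\|\widehat p_k-\widetilde p_k\|_\infty+CR_k$. By induction,
\begin{equation}\label{eq:step1}
 \|\widehat p_k-\widetilde p_k\|_\infty\le C\sum_{j=0}^{k-1}R_j,\quad 1\le k\le K .
\end{equation}

\emph{Step 2: the discretization error.}
Iterating the recursions for $p_k(t_k)$ and $\widetilde p_k$, and using the Markov property of $X$ and $\cX$, we find
\[
 p_k(t_k,x)=\E\big[G\,\pi_0(X_{t_k})\big],\qquad
 \widetilde p_k(x)=\E\big[\cG\,\pi_0(\cX_{kN})\big],
\]
where
\[
 G=e^{\int_0^{t_k}c(X_s)\dd s}\prod_{j=0}^{k-1}L_{k-j}(X_{t_j}),\qquad
 \cG=D_{kN}\prod_{j=0}^{k-1}L_{k-j}(\cX_{jN}).
\]
All factors are bounded, and $c$ and the $L_j$ are Lipschitz, uniformly in the observations. Comparing the products factor by factor, with \eqref{eq:D} for the first factor, gives
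\[
 |G-\cG|\le C\,\Xi,\qquad \Xi=\tau+\int_0^T\delta_s\dd s+\sum_{j=0}^K\delta_{t_j}.
\]
Lemma~\ref{lem:decay} with $y=X_{t_k}$ and $z=\cX_{kN}$ now yields
\[
 \big|G\,\pi_0(y)-\cG\,\pi_0(z)\big|
 \le|G-\cG|\,\pi_0(y)+|\cG|\,|\pi_0(y)-\pi_0(z)|
 \le\frac{C\,\Xi}{\lambda(X_{t_k})}.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:euler},
\begin{equation}\label{eq:step2}
 |p_k(t_k,x)-\widetilde p_k(x)|
 \le C\,\E\big[\Xi^2\big]^{\frac12}\,\E\big[\lambda(X_{t_k})^{-2}\big]^{\frac12}
 \le C\lambda(x)\tau^{\frac12}\lambda(x)^{-1}=C\tau^{\frac12}.
\end{equation}

Adding \eqref{eq:step1} and \eqref{eq:step2} proves \eqref{eq:main}. To get \eqref{eq:BAL}, bound the $L^1$ norm in $R_k$ by the $L^2$ norm and take the supremum over the observations.
\end{proof}

\begin{remark}
The proof also shows what remains true without \ref{c:moment} or \ref{c:step}. Lemma~\ref{lem:euler} always applies with the second weight, and Lemma~\ref{lem:decay} always applies with $\lambda=1$. So \ref{c:smooth} and \ref{c:step} alone give
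\[
 |p_k(t_k,x)-\widehat p_k(x)|\le C\bigg((1+\|x\|)\,\tau^{\frac12}+\sum_{j=0}^{k-1}R_j\bigg).
\]
Condition~\ref{c:step} excludes only finitely many $N$. After enlarging $C$, Theorem~\ref{thm:main} extends to those of them for which $\inf_x|1-\tau c(x)|>0$. Indeed, $|D_N|$ is then bounded, so Step~1 is unchanged, and $p_k(t_k)$ and $\widetilde p_k$ are bounded uniformly in the observations.
\end{remark}

\section{Counterexamples}\label{sec:examples}
We show that \eqref{eq:BAL} can fail, even for exact minimizers, if \ref{c:moment} or \ref{c:step} is omitted. Both examples use the Ornstein--Uhlenbeck coefficients of \cite[Section~4.2]{BAL}. Let $\gamma$ be the standard normal density, and take
\[
 d=d'=T=K=1,\qquad \mu(x)=-x,\qquad\sigma=1,\qquad L(o,x)=\gamma(o-x).
\]
Then $b(x)=x$, $c=1$, and the H\"ormander condition holds. The left-hand side of \eqref{eq:BAL} equals $\gamma(0)\|p_0(1)-w_0\|_\infty$, where $p_0(t,x)=e^t\,\E[\pi_0(X_t^x)]$.

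\subsubsection*{A coarse time step}
Let $\pi_0=\gamma$ and $N=1$. Then $1-\tau c=0$, so $\cY_1$ does not depend on $w_0$. Adding a large constant to $w_0$ changes neither the loss nor the right-hand side of \eqref{eq:BAL}, but it makes the left-hand side arbitrarily large.

\subsubsection*{A heavy-tailed initial density}
Let $N\ge2$ and
\[
 \pi_0(x)=\sum_{i=1}^\infty\frac{\gamma(x-4^i)}{i(i+1)} .
\]
This is a probability density in $C_{\mathrm b}^\infty$, so \ref{c:smooth} and \ref{c:step} hold.

We first find the minimizer. Put $u_n(y)=\E[\pi_0(\cX^y_{N-n})]$ and $z_n=(1-\tau)^{N-1-n}v_{0,n}$. By \eqref{eq:Y},
\begin{align*}
 \pi_0(\cX_N)-\cY_N&=u_0(x)-(1-\tau)^Nw_0(x)+\sum_{n=0}^{N-1}\rho_n,\\
 \rho_n&=u_{n+1}(\cX_{n+1})-u_n(\cX_n)-z_n(\cX_n)\Delta W_n .
\end{align*}
Whenever the mean square of this residual is finite, the $\rho_n$ are orthogonal martingale differences. It is therefore minimized, for all $x$ at once, by the bounded continuous functions
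\[
 w_0=(1-\tau)^{-N}u_0,\qquad
 z_n(y)=\tau^{-1}\E\big[u_{n+1}\big((1+\tau)y+\Delta W_n\big)\Delta W_n\big].
\]
Given $\cX_n$, the variable $\rho_n$ is then the error in the best approximation of $u_{n+1}(\cX_{n+1})$ by an affine function of $\Delta W_n$. Since $\|u_{n+1}''\|_\infty\le e^2\|\pi_0''\|_\infty$, Taylor's formula gives $\E[\rho_n^2]\le C\tau^2$, uniformly in $x$. Hence the right-hand side of \eqref{eq:BAL} is $O(N^{-1/2})$.

For the left-hand side, take $N=2^j$ and $x=4^j/e$. Both $X_1^x$ and $\cX_N^x$ are Gaussian with variance at most $\int_0^1e^{2s}\dd s<4$. The mean of $X_1^x$ is $4^j$, and that of $\cX_N^x$ is
\[
 (1+\tau)^Nx=4^j-2^{j-1}+O(1).
\]
For large $j$, this is at distance at least $2^{j-2}$ from every $4^i$. Convolving the Gaussian densities and using $(1-\tau)^{-N}\le4$, we obtain
\[
 p_0(1,x)\ge\frac{e}{\sqrt{10\pi}\,j(j+1)},\qquad w_0(x)\le4\exp\big(-4^{j-2}/10\big).
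\]
For large $N=2^j$, the left-hand side of \eqref{eq:BAL} is thus at least a positive multiple of $(\log N)^{-2}$. No constant independent of $N$ can make \eqref{eq:BAL} hold.

\section{Conclusion and outlook}\label{sec:conclusion}
The error bound for the deep BSDE filter follows from the identity $w_k(x)=\E[D_N\cY_N]$ and the strong convergence of the Euler--Maruyama scheme. Because the comparison is made along one path over the whole time interval, only the data have to be Lipschitz. No derivative of the exact or the learned filter is estimated. The argument depends on the linearity of the driver, so it does not cover the logarithmic version of the filter in \cite{BR}, whose driver is quadratic in the gradient.

\begin{thebibliography}{99}

\bibitem{BAL}
K.~B{\aa}gmark, A.~Andersson, and S.~Larsson.
Nonlinear filtering based on density approximation and deep BSDE prediction.
\emph{arXiv:2508.10630}, 2025.

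\bibitem{BALR}
K.~B{\aa}gmark, A.~Andersson, S.~Larsson, and F.~Rydin.
A convergent scheme for the Bayesian filtering problem based on the Fokker--Planck equation and deep splitting.
\emph{arXiv:2409.14585}, 2024.

\bibitem{BR}
K.~B{\aa}gmark and F.~Rydin.
High-dimensional Bayesian filtering through deep density approximation.
\emph{arXiv:2511.07261}, 2025.

\bibitem{BS}
C.~Bender and J.~Steiner.
A posteriori estimates for backward SDEs.
\emph{SIAM/ASA J. Uncertain. Quantif.}, 1:139--163, 2013.

\bibitem{BZ}
C.~Bender and J.~Zhang.
Time discretization and Markovian iteration for coupled FBSDEs.
\emph{Ann. Appl. Probab.}, 18:143--177, 2008.

\bibitem{DM}
P.~Del~Moral.
\emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}.
Springer, 2004.

\bibitem{DG}
P.~Del~Moral and M.~Gerber.
A perturbation theory for Feynman--Kac models and their particle interpretations.
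\emph{arXiv:2610.21587}, 2026.

\bibitem{EHJ}
W.~E, J.~Han, and A.~Jentzen.
Deep learning-based numerical methods for high-dimensional parabolic partial differential equations and backward stochastic differential equations.
\emph{Commun. Math. Stat.}, 5:349--380, 2017.

\bibitem{EPQ}
N.~El~Karoui, S.~Peng, and M.~C. Quenez.
Backward stochastic differential equations in finance.
\emph{Math. Finance}, 7:1--71, 1997.

\bibitem{HL}
J.~Han and J.~Long.
Convergence of the deep BSDE method for coupled FBSDEs.
\emph{Probab. Uncertain. Quant. Risk}, 5:Paper No.~5, 2020. arXiv:1811.01165.

\bibitem{KP}
P.~E. Kloeden and E.~Platen.
\emph{Numerical Solution of Stochastic Differential Equations}.
Springer, 1992.

\bibitem{RB}
L.~Richter and J.~Berner.
Robust SDE-based variational formulations for solving linear PDEs via deep learning.
\emph{arXiv:2206.10588}, 2022.

\bibitem{SSS}
M.~Sabate~Vidales, D.~\v{S}i\v{s}ka, and L.~Szpruch.
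Unbiased deep solvers for linear parametric PDEs.
\emph{arXiv:1810.05094}, 2018.

\bibitem{Yin}
J.~Yin.
Stop-gradient compound BSDEs for path-dependent optimal stopping: interface bias and error analysis.
\emph{arXiv:2612.29968}, 2026.

\end{thebibliography}
\end{document}
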